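# A rigidity theorem for nonexpansive proximal algorithms on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which algorithms of convex optimization extend from Euclidean spaces to nonpositive curvature as nonexpansive maps. We consider deterministic algorithms that use finitely many values, gradients or resolvents, adaptively or implicitly, and commute with totally geodesic embeddings. Suppose that such an algorithm is nonexpansive on all Hadamard manifolds with curvature in $[-\kappa,0]$ for some $\kappa>0$, or uniformly Lipschitz on all Hadamard manifolds. We prove that on every Euclidean problem with positive definite Hessians its output is that of an *implicit rule*: a system of resolvent equations at its own evaluation points, coupled only by convex combinations whose weights may depend on the problem. Conversely, an implicit rule with fixed weights whose stages all depend on the input is nonexpansive in every Hadamard space.

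Three consequences follow for these algorithms. With $N$ successive resolvent calls of parameter at most $r$, none improves the worst-case error of the proximal point algorithm. With successive calls of parameter bounded below, none minimizes a sum of two functions at a dimension-free rate. With a bounded number of evaluations per step, none integrates gradient flows to second order.

**MSC:** 47H09; 47J25; 53C20; 65L20; 90C25

**Keywords:** Hadamard space; Proximal point algorithm; Implicit iterative rule; Nonexpansive mapping; Resolvent splitting; Warped product

## 1 Introduction

Let $(X,d)$ be a Hadamard space and let $f:X\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. The *proximal point algorithm* (PPA) minimizes $f$ by iterating the resolvent

$$J_r^f(x)=\operatorname*{argmin}_{y\in X}\Big(f(y)+\frac1{2r}d^2(y,x)\Big),\qquad r>0 .$$

It is due to Martinet [1] and Rockafellar [2] in Hilbert spaces, and Bačák [3] extended it to Hadamard spaces. Since it may fail to converge strongly [4], many modifications have been proposed. Chang, Wang, Wen and Zhang [5] proved, under conditions on $\alpha_n$, the strong convergence of the viscosity implicit rule

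$$x_{n+1}=\alpha_n\phi(x_n)\oplus(1-\alpha_n)J^f_r\big(\beta_nx_n\oplus(1-\beta_n)x_{n+1}\big),\tag{1.1}$$

where $\phi$ is a contraction. This scheme descends from the implicit midpoint rule for nonexpansive mappings [6]. It is assembled from resolvents and convex combinations, both of which are nonexpansive in Hadamard spaces.

Hilbert spaces support many other algorithms. Examples are Douglas–Rachford splitting [7] and its descendants [8, 9], the accelerated PPA [10], and high-order implicit Runge–Kutta methods. These use negative coefficients, and carrying them to curved spaces has proved difficult. Bergmann, Persch and Steidl [11] extended Douglas–Rachford splitting to symmetric Hadamard manifolds, where reflected resolvents can be expansive. Arnold et al. [12] proved that the geodesic implicit Euler method is B-stable, that is, unconditionally nonexpansive, in nonpositive curvature. They left the analysis of further integrators open; see also [13].

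These works examine particular extensions of particular algorithms. They leave open whether a better extension, perhaps adaptive or corrected by curvature terms, could do more than rules like (1.1). In this paper we show that it cannot, for algorithms that are intrinsic and stable in the sense of Section 2.

Theorem 3.1 states that on Euclidean problems with positive definite Hessians the output of such an algorithm is that of an implicit rule. Theorem 3.2 is the converse, and Theorem 3.4 is a version for problems on curved manifolds. In Section 4 we classify the explicit schemes with fixed coefficients that have a stable extension, and we derive lower bounds for acceleration, splitting and time integration.

The proof turns a failure of the conclusion into a manifold. If the output is not that of an implicit rule, we construct a convex function $w$ that is larger at the output than at the inputs and is compatible with all observed gradients. On the warped product with metric $dp^2+w^2ds^2$, the algorithm then pushes nearby inputs apart.

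The closest earlier results concern normed spaces. Spijker [14] proved that unconditional contractivity in all norms limits classical linear methods to order one. Kraaijevanger [15] characterized the Runge–Kutta methods that are contractive in all norms by sign conditions; see also Bolley and Crouzeix [16] on positivity. We find the same obstruction for Riemannian metrics arbitrarily close to flat, with no assumption of fixed coefficients. Our compatibility axiom is similar in spirit to the affine equivariance of [17], and the use of convex warping functions goes back to Bishop and O'Neill [18]. The lower bounds of [19, 20] show that negative curvature obstructs acceleration. They need no stability assumption and use curved problems, whereas ours assume stability and hold on flat problems.

## 2 Preliminaries and lemmas

A *Hadamard manifold* is a complete, simply connected, smooth Riemannian manifold of nonpositive sectional curvature. For $0<\kappa<\infty$, let $\mathcal H_\kappa$ be the class of Hadamard manifolds, of any dimension, with curvature in $[-\kappa,0]$. Let $\mathcal H_\infty$ be the class of all Hadamard manifolds.

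Fix $m,k\ge1$. An *instance* $(M,\mathbf f,\mathbf z)$ consists of a Hadamard manifold $M$, smooth convex coercive functions $f_1,\dots,f_m$ on $M$, and *inputs* $z_1,\dots,z_k\in M$. It is *regular* if each $f_a$ has positive definite Hessian everywhere. On a manifold,

$$y=J_r^f(p)\iff \exp_y^{-1}p=r\nabla f(y).$$

Thus a resolvent evaluation reveals one point and the gradient at that point.

**Definition 2.1.** An *intrinsic algorithm* on $\mathcal H_\kappa$ assigns to each instance with $M\in\mathcal H_\kappa$ an output $\Phi_{\mathbf f}(\mathbf z)\in M$ and finite sets $S_1,\dots,S_m\subset M$ of *evaluation points*, subject to the following condition. Let $\iota:M\to M'$ be a totally geodesic isometric embedding into some $M'\in\mathcal H_\kappa$. Let $(M',\mathbf f',\iota\mathbf z)$ be an instance such that

$$f'_a(\iota y)=f_a(y),\qquad \nabla f'_a(\iota y)=d\iota\,\nabla f_a(y)\qquad(y\in S_a,\ 1\le a\le m).\tag{2.1}$$

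Then $\Phi_{\mathbf f'}(\iota\mathbf z)=\iota\,\Phi_{\mathbf f}(\mathbf z)$.

The algorithm is *$L$-Lipschitz* on $\mathcal H_\kappa$ if

$$d(\Phi_{\mathbf f}(\mathbf z),\Phi_{\mathbf f}(\mathbf z'))\le L\max_j d(z_j,z'_j)$$

for all $M\in\mathcal H_\kappa$ and all $\mathbf f,\mathbf z,\mathbf z'$. It is *nonexpansive* if $L=1$. We call an intrinsic algorithm *stable* if it is nonexpansive on $\mathcal H_\kappa$ for some $\kappa>0$, or $L$-Lipschitz on $\mathcal H_\infty$ for some finite $L$.

Exponential maps, their inverses, parallel transport, barycenters and the curvature tensor all commute with totally geodesic embeddings. Any deterministic procedure built from these operations and finitely many values, gradients and resolvents is therefore intrinsic. It may branch, choose parameters adaptively, use the number $\kappa$, and solve implicit systems that have a unique solution. Anchors and earlier iterates count as inputs. If an intrinsic iteration $M^k\to M^k$ is nonexpansive on $\mathcal H_\infty$ in an $\ell_p$ product metric, then every component of every iterate is stable.

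In a Hadamard space, write $\bigoplus_j t_jp_j$ for the barycenter of points $p_j$ with weights $t_j\ge0$, $\sum t_j=1$. This is the minimizer of $\sum_j t_jd^2(\cdot,p_j)$.

**Definition 2.2.** An *implicit rule* with $N\ge0$ *stages* $y_1,\dots,y_N$ and output $p_0$ is a system

$$p_i=\bigoplus_{j=1}^k u_{ij}z_j\oplus\bigoplus_{l=1}^N v_{il}y_l\quad(0\le i\le N),\qquad y_i=J^{g_i}_{r_i}(p_i)\quad(1\le i\le N).\tag{2.2}$$

Here $r_i>0$, each $g_i$ is a convex combination of $f_1,\dots,f_m$, and for each $i$ the weights $u_{ij},v_{il}$ are nonnegative with sum one. The rule is *grounded* if from every stage a chain of positive weights leads to an input.

In a Euclidean space, one step of (1.1) is a grounded implicit rule with one stage and the two inputs $x_n$ and $\phi(x_n)$.

**Lemma 2.3** ([21, 22]). *In a Hadamard space, let $f$ be proper, convex and lower semicontinuous. Then:*

1. *$J_r^f$ is nonexpansive;*
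2. *$2r\big(f(J_r^fx)-f(p)\big)\le d^2(x,p)-d^2(J^f_rx,p)-d^2(x,J_r^fx)$ for all $x,p$;*
3. *$d(\bigoplus t_jp_j,\bigoplus t_jp'_j)\le\sum t_jd(p_j,p_j')$.*

**Lemma 2.4** ([23]). *Every real-valued convex function on a Hadamard manifold is a uniform limit of smooth convex functions.*

Let $B$ be a Hadamard manifold and $w\ge1$ a smooth convex function on $B$. Let $B_w$ be $B\times\mathbb R$ with the metric $g_B+w^2ds^2$.

**Lemma 2.5** ([18]). *$B_w$ is a Hadamard manifold, and each map $\iota_s(p)=(p,s)$ is a totally geodesic isometric embedding. For vector fields $X$ on $B$,*

$$\nabla_X\partial_s=\frac{Xw}{w}\,\partial_s,\qquad \nabla_{\partial_s}\partial_s=-w\nabla w .$$

*If $B$ is flat, the sectional curvatures of $B_w$ are at least $-\sup\|\operatorname{Hess}w\|$.*

The lift of a convex function $f$ to $B_w$ is convex only if $\langle\nabla w,\nabla f\rangle\ge0$ everywhere. The next lemma shows that a condition at finitely many points suffices if $f$ need only be reproduced near those points.

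**Lemma 2.6.** *Let $f$ be a smooth function on $B$ with positive definite Hessian, and let $S\subset B$ be finite. Suppose that for each $y\in S$,*

$$w\text{ is constant near }y,\quad\text{or}\quad\langle\nabla w(y),\nabla f(y)\rangle>0.\tag{2.3}$$

*Then there is a smooth convex coercive function $F$ on $B_w$ such that $F(p,s)=f(p)$ in a neighborhood of $S\times\{0\}$.*

*Proof.* *Step 1. A convex function on a thin slab.* Choose open sets $O_0,O_1$ covering $S$ such that $\nabla w=0$ on $O_0$ and $\langle\nabla w,\nabla f\rangle\ge c>0$ on $O_1$. Let $\chi:B\to[0,1]$ be smooth, equal to $0$ near $S$, and equal to $1$ outside a compact subset of $O_0\cup O_1$. Fix $o\in B$ and $R>0$ with $d(o,y)<R/2$ for all $y\in S$. Let $D$ be the closed ball of radius $R$ about $o$. Take $\Lambda>\max_D w|\nabla w||\nabla f|$ and put

$$q=\Lambda\chi^2,\qquad F_0(p,s)=f(p)+s^2q(p).$$

By Lemma 2.5, for $X$ tangent to $B$,

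$$\begin{aligned}
\operatorname{Hess}F_0(X,X)&=\operatorname{Hess}f(X,X)+s^2\operatorname{Hess}q(X,X),\\
\operatorname{Hess}F_0(X,\partial_s)&=2s\,(Xq-q\,Xw/w),\\
\operatorname{Hess}F_0(\partial_s,\partial_s)&=2q+w\langle\nabla w,\nabla f+s^2\nabla q\rangle .
\end{aligned}$$

Let $p\in D$ and let $|s|$ be small. The first expression is at least $c_1|X|^2$ for some $c_1>0$. The second has modulus at most $C|s|\sqrt q\,|X|$, because $q=\Lambda\chi^2$. The third is at least $q$:

- on $O_0$ it equals $2q$;
- on $O_1$ it is at least $2q+c-Cs^2$;
- elsewhere $q=\Lambda$ and $\nabla q=0$, and the choice of $\Lambda$ applies.

Hence $\operatorname{Hess}F_0\ge0$ on $D\times[-\sigma,\sigma]$ for some $\sigma>0$.

*Step 2. Extension to $B_w$.* The function

$$\theta=R^{-2}d^2(\cdot,(o,0))+\sigma^{-2}d^2(\cdot,B\times\{0\})$$

is smooth, convex and coercive, and $\theta<1/4$ on $S\times\{0\}$. Since $w\ge1$, the projections of $B_w$ onto $B$ and $\mathbb R$ are nonexpansive. Hence $\{\theta\le1\}\subset D\times[-\sigma,\sigma]$.

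Let $\psi$ be smooth and convex with $\psi(t)=|t|$ for $|t|\ge1$. The function $\operatorname{smax}(\alpha,\beta)=\frac12(\alpha+\beta+\psi(\alpha-\beta))$ is smooth, convex and nondecreasing in each variable. With $A=4(1+\max_{\theta\le1}|F_0|)$, define

$$F=\operatorname{smax}\big(F_0,A(\theta-\tfrac12)\big)\ \text{ on }\{\theta\le1\},\qquad F=A(\theta-\tfrac12)\ \text{ on }\{\theta\ge\tfrac34\}.$$

The two formulas agree on the overlap. So $F$ is smooth and coercive, with nonnegative Hessian. Finally, $F=F_0$ on $\{\theta\le1/4\}$, and $q=0$ near $S$. ∎

**Lemma 2.7.** *Let $\Phi$ be an intrinsic algorithm that is $L$-Lipschitz on $\mathcal H_\kappa$, where $0<\kappa\le\infty$. Let $(B,\mathbf f,\mathbf z)$ be a regular instance with output $x$. Suppose that $B_w\in\mathcal H_\kappa$ and that (2.3) holds for $f_a$ at every point of $S_a$, for all $a$. Then*

$$w(x)\le L\max_j w(z_j).$$

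*Proof.* Let $F_a$ be given by Lemma 2.6 for $f_a$ and $S_a$. For all small $|s|$, the embedding $\iota_s$ and the functions $F_a$ satisfy (2.1). Hence $\Phi_{\mathbf F}(\iota_s\mathbf z)=(x,s)$, and

$$d\big((x,s),(x,0)\big)\le L\max_j d\big((z_j,s),(z_j,0)\big).$$

Divide by $|s|$ and let $s\to0$, using $|\partial_s|=w$. ∎

## 3 The main results

For an evaluation point $y$, write

$$\Gamma(y)=\operatorname{conv}\{\nabla f_a(y):\ y\in S_a\}.$$

**Theorem 3.1.** *Let $\Phi$ be a stable intrinsic algorithm, and let $(\mathbb R^n,\mathbf f,\mathbf z)$ be a regular instance with output $x$. Then there is an implicit rule (2.2), depending on the instance, that has a solution with the following properties:*

1. *the stages $y_i$ are distinct evaluation points of $\Phi$;*
2. *$g_i$ involves only functions $f_a$ with $y_i\in S_a$;*
3. *the output $p_0$ equals $x$.*

*Proof.* The proof has four steps.

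*Step 1. Removal of evaluation points.* Let $A_0$ be the set of all inputs and evaluation points. Given $A_t$, put $Q_t=\operatorname{conv}A_t$. For a vertex $y$ of $Q_t$, let $T_t(y)$ be the cone generated by $Q_t-y$. It is closed and convex.

If $Q_t$ has a vertex $b_t$ that is not an input and satisfies

$$\Gamma(b_t)\cap T_t(b_t)=\emptyset,\tag{3.1}$$

put $A_{t+1}=A_t\setminus\{b_t\}$. Otherwise stop. The process stops at some $t=\tau\ge0$, and $A_\tau$ contains all inputs.

*Step 2. Every point of $Q_\tau$ is the output of an implicit rule.* Let $y_1,\dots,y_N$ be the vertices of $Q_\tau$ that are not inputs. For each $i$ there is $\gamma_i\in\Gamma(y_i)\cap T_\tau(y_i)$. Thus $\gamma_i=\nabla g_i(y_i)$ for a convex combination $g_i$ of the functions evaluated at $y_i$, and

$$p_i:=y_i+r_i\gamma_i\in Q_\tau$$

for some $r_i>0$. This means that $y_i=J_{r_i}^{g_i}(p_i)$. Each point of $Q_\tau$ is a convex combination of the inputs and $y_1,\dots,y_N$. It therefore remains to prove that $x\in Q_\tau$.

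*Step 3. A warping function.* Suppose that $x\notin Q_\tau$. Choose an affine function $\ell_\tau$ with $\ell_\tau(x)>0$ and $\ell_\tau<0$ on $A_\tau$.

Let $t<\tau$. By (3.1) there is a linear functional that is positive on the compact convex set $\Gamma(b_t)$ and nonpositive on $T_t(b_t)$. Add to it a small multiple of a functional whose maximum on $A_t$ is attained only at the vertex $b_t$, and then add a suitable constant. This gives an affine function $\ell_t$ with

$$\ell_t(b_t)>0,\qquad \ell_t<0\text{ on }A_{t+1},\qquad\langle\nabla\ell_t(b_t),\gamma\rangle>0\quad(\gamma\in\Gamma(b_t)).\tag{3.2}$$

Let $\zeta:\mathbb R\to[0,\infty)$ be smooth and convex, with $\zeta=0$ on $(-\infty,0]$, $\zeta'>0$ on $(0,\infty)$, and $\zeta''$ bounded. Put

$$\rho=\sum_{t=0}^{\tau}c_t\,\zeta\circ\ell_t,\qquad c_t>0 .$$

Then $\rho$ is smooth, convex and nonnegative, with bounded Hessian. It vanishes near $A_\tau$, and $\rho(x)>0$.

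Near $b_t$ all terms of index less than $t$ vanish, by (3.2). So we may take $c_\tau=1$ and choose $c_{\tau-1},\dots,c_0$ successively so large that

$$\langle\nabla\rho(b_t),\gamma\rangle>0\qquad(\gamma\in\Gamma(b_t),\ 0\le t<\tau).$$

Every evaluation point lies in $A_\tau$ or is one of the $b_t$. Hence, for each $\lambda>0$, the function $w=1+\lambda\rho$ satisfies (2.3) for $f_a$ on $S_a$, for all $a$.

*Step 4. The contradiction.* We have $w(z_j)=1$ for all $j$. If $\Phi$ is $L$-Lipschitz on $\mathcal H_\kappa$, Lemma 2.7 gives

$$1+\lambda\rho(x)\le L\qquad\text{whenever }(\mathbb R^n)_w\in\mathcal H_\kappa .$$

If $L=1$, this fails for any $\lambda>0$ with $\lambda\sup\|\operatorname{Hess}\rho\|\le\kappa$, and such $\lambda$ are allowed by Lemma 2.5. If $\kappa=\infty$, it fails for large $\lambda$. Thus $x\in Q_\tau$. ∎

**Theorem 3.2.** *Fix a grounded implicit rule. In any Hadamard space, let $f_1,\dots,f_m$ be convex lower semicontinuous functions for which the $g_i$ are proper. Then (2.2) has a unique solution, and its output is a nonexpansive function of the inputs. On $\mathcal H_\infty$ the rule is an intrinsic algorithm whose evaluation points are its stages.*

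*Proof.* Let $U=(u_{ij})$ and $V=(v_{il})$, with $1\le i\le N$. The resolvent equations define a map $\Theta$ on $N$-tuples of points. By Lemma 2.3, the vector of distances between $\Theta\mathbf y$ and $\Theta\mathbf y'$ is bounded entrywise by $V$ times the vector of distances between $\mathbf y$ and $\mathbf y'$. Since the rule is grounded, every row sum of $V^N$ is less than one. So $\Theta^N$ is a strict contraction in the maximum metric, and $\Theta$ has a unique fixed point.

Take two tuples of inputs at maximum distance $\Delta$, and let $\delta$ be the vector of distances between the corresponding stages. Then

$$(I-V)\delta\le\Delta\,U\mathbf 1=\Delta\,(I-V)\mathbf 1 .$$

The matrix $(I-V)^{-1}=\sum_j V^j$ has nonnegative entries, so $\delta\le\Delta\mathbf 1$. By Lemma 2.3(3), the outputs are at distance at most $\Delta$.

Finally, let $S_a$ consist of the stages $y_i$ for which $f_a$ occurs in $g_i$. Under (2.1), the image of the solution solves the system in $M'$. Uniqueness shows that the rule is intrinsic. ∎

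**Corollary 3.3.** *Let $(\mathbb R^n,f,\mathbf z)$ be a regular instance with $m=1$. Let $S$ be a finite set that does not contain the minimizer of $f$. For $x\in\mathbb R^n$, the following are equivalent:*

1. *some stable intrinsic algorithm returns $x$ with evaluation points in $S$;*
2. *some grounded implicit rule returns $x$ with stages in $S$.*

*Proof.* Theorem 3.2 shows that (2) implies (1). For the converse, we check that the rule from Theorem 3.1 is grounded.

Otherwise, the stages that lead to no input form a nonempty set $Y$, and $p_i\in\operatorname{conv}Y$ whenever $y_i\in Y$. Choose $y_i\in Y$ farthest from the minimizer $x^*$. Lemma 2.3(2) gives

$$|y_i-x^*|^2+|p_i-y_i|^2\le|p_i-x^*|^2\le|y_i-x^*|^2 .$$

So $p_i=y_i$ and $y_i=x^*$, a contradiction. ∎

On a curved manifold the convex hull of a finite set need not be a polytope, and the conclusion takes an infinitesimal form. Let $Q$ be closed and convex, and let $y\in Q$. A vector $\nu$ at $y$ is an *outer normal* if $\langle\nu,\exp_y^{-1}p\rangle\le0$ for all $p\in Q$. A vector $\gamma$ is *tangent to $Q$* if $\langle\gamma,\nu\rangle\le0$ for all outer normals $\nu$.

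**Theorem 3.4.** *Let $\Phi$ be an intrinsic algorithm that is $L$-Lipschitz on $\mathcal H_\infty$. Let $(B,\mathbf f,\mathbf z)$ be a regular instance on any Hadamard manifold. Then there is a set $Y$ of evaluation points with the following properties:*

1. *the output lies in the closed convex hull $Q$ of the inputs and $Y$;*
2. *for every $y\in Y$, some vector of $\Gamma(y)$ is tangent to $Q$.*

*Proof.* For a nonempty finite set $A\subset B$, let $[A]$ be its closed convex hull. Call $y\in A$ *exposed* if some smooth convex function attains its maximum on $A$ only at $y$. We need three facts.

(a) *If $x\notin[A]$, then some smooth convex $\ell$ satisfies $\ell(x)>\max_A\ell$.* Apply Lemma 2.4 to $d(\cdot,[A])$.

(b) *$[A]$ is the closed convex hull of the set $E$ of exposed points.* A smooth convex function can be given distinct values on $A$ by an arbitrarily small change of those values. To do so, add a small multiple of a squared distance and then a much smaller compactly supported function. In particular, $E\ne\emptyset$. If some $p\in A$ lay outside $[E]$, then (a) would give such a function with $\ell(p)>\max_E\ell$. Its maximizer on $A$ would be an exposed point outside $E$, which is impossible.

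(c) *If $y$ is exposed and $\nu$ is a unit outer normal to $[A]$ at $y$, then $y$ is exposed by functions whose gradients at $y$ are arbitrarily close to $\nu$.* Let $\ell_0$ expose $y$. We may assume that $\operatorname{Hess}\ell_0\ge c>0$. Let $\Psi_t$ be the flow of a compactly supported vector field such that $\Psi_t(y)=\exp_y(t\nu)$ for small $t$. By Lemma 2.4, choose a smooth convex $g$ with $|g-d(\cdot,[A])|\le\eta\le1$. Convexity gives $|\nabla g|\le3$. Put

$$\ell=(g+\varepsilon\ell_0)\circ\Psi_t .$$

On the support of the vector field, $\operatorname{Hess}\ell\ge\varepsilon c/2-Ct$ for small $t>0$, with $C$ independent of $g$. Thus, for fixed $\varepsilon$ and all small $t$ and $\eta$, the function $\ell$ is convex and exposes $y$.

The function $d(\cdot,[A])$ is differentiable at $\exp_y(t\nu)$, and its gradient there is the parallel translate of $\nu$. By convexity, $\nabla g$ converges to this gradient as $\eta\to0$. Choosing $\varepsilon$, then $t$, then $\eta$ small proves (c).

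Now repeat the proof of Theorem 3.1 with $Q_t=[A_t]$. Use exposed points in place of vertices, and let $T_t(y)$ be the closed convex cone of vectors tangent to $Q_t$.

Let $Y$ consist of the exposed points of $A_\tau$ that are not inputs. By (b), $Q_\tau$ is the closed convex hull of the inputs and $Y$. The stopping rule gives (2).

If (3.1) holds, separation gives an outer normal whose inner product with every vector of $\Gamma(b_t)$ is positive. Then (c) gives a smooth convex $\ell_t$ satisfying (3.2). If the output were outside $Q_\tau$, (a) would provide $\ell_\tau$. Steps 3 and 4 would then give a contradiction, since no bound on $\operatorname{Hess}\rho$ is needed when $\kappa=\infty$. ∎

**Remark 3.5.** Curvature is essential: the reflected resolvent $2J_r^f-I$ is nonexpansive on all Euclidean spaces. Our results do not cover algorithms that use second derivatives or infinitely many evaluations, take tangent vectors as inputs, or are designed for one particular manifold. They also do not assert that an unstable algorithm must diverge.

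## 4 Applications

An intrinsic algorithm is *sequential with $N$ calls* if it computes, one after another,

$$y_i=J_{r_i}^{f_{a_i}}(p_i),\qquad 1\le i\le N,$$

has evaluation sets $S_a=\{y_i:a_i=a\}$, and chooses each call intrinsically from the earlier ones. The last condition means the following: if (2.1) holds at the answers to the first $i-1$ calls, then the $i$th call on the second instance is $(a_i,r_i,\iota p_i)$. A call is *new* if its answer differs from all earlier answers for the same function.

The next lemma uses a resisting oracle, in the manner of [24], to make the rule of Theorem 3.1 explicit. Write $E_i=\mathbb R^{n+i}\subset\mathbb R^{n+N}$.

**Lemma 4.1.** *Let $\Phi$ be stable and sequential with $N$ calls. Let $(\mathbb R^n,\mathbf f,\mathbf z)$ be regular, and let $\varepsilon>0$. There is a regular instance on $\mathbb R^{n+N}$ with the same inputs and with functions*

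$$\tilde f_a(p,\xi)=f_a(p)+\tfrac12|\xi|^2+\omega_a(p,\xi),\qquad |\omega_a|,\ |\nabla\omega_a|,\ \|\operatorname{Hess}\omega_a\|\le\varepsilon,$$

*on which the following hold.*

1. *$p_i\in E_{i-1}$ for all $i$, and $y_i\in E_i\setminus E_{i-1}$ for every new call.*
2. *There is a set $I$ of new calls such that the output is a convex combination of the inputs and the $y_l$ with $l\in I$. For $i\in I$, the point $p_i$ is a convex combination of the inputs and the $y_l$ with $l\in I$, $l<i$.*

*Proof.* We add one coordinate at a time. Suppose that the functions are defined on $E_{i-1}$. Let $(a_i,r_i,p_i)$ be the $i$th call on that instance, and let $\bar y$ be its answer. Extend each function to $E_i$ by adding $t^2/2$, where $t$ is the new coordinate.

If the call is new, also subtract $\eta\,t\,\chi$ from the function with index $a_i$. Here $\chi$ is smooth and compactly supported, equals $1$ near $(\bar y,0)$, and vanishes near the earlier evaluation points of that function. For small $\eta>0$ the instance remains regular, and the perturbation has $C^2$ norm at most $\varepsilon/N$.

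The data at earlier evaluation points are unchanged, so the first $i$ calls are unchanged. The answer to a new $i$th call becomes $(\bar y,\eta r_i/(1+r_i))$. This proves (1).

On the final instance, only one function is evaluated at each evaluation point. Apply Theorem 3.1, and let $I$ index the stages by their new calls. For $i\in I$ we have $\nabla\tilde f_{a_i}(y_i)=(p_i-y_i)/r_i$. Hence, for some $t>0$,

$$(1-t)y_i+tp_i=\sum_ju_{ij}z_j+\sum_{l\in I}v_{il}y_l ,$$

where the right side is a convex combination. The left side lies in $E_i$. Considering the largest $l$ with $v_{il}>0$ shows that $v_{il}=0$ for $l>i$. Comparing coordinate $n+i$ gives $v_{ii}=1-t$. Cancel the terms in $y_i$ and divide by $t$ to obtain (2). ∎

Consider now a Euclidean scheme with fixed $a_i$ and $r_i$, in which each $p_i$ and the output are fixed affine combinations of the inputs and earlier answers. Call it *reduced* if two conditions hold. First, every answer is linked to the output by a chain of nonzero coefficients. Second, there are no $l<i$ with $a_l=a_i$ for which

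$$p_i=y_l+(r_i/r_l)(p_l-y_l)\tag{4.1}$$

holds as a formal identity. A call satisfying (4.1) would simply return $y_l$ again.

**Corollary 4.2.** *A reduced scheme is the Euclidean restriction of a stable sequential algorithm if and only if all its coefficients are nonnegative.*

*Proof.* Sufficiency follows from Theorem 3.2. For necessity, apply Lemma 4.1 with affinely independent inputs.

If the first $i-1$ calls are new, their answers and the inputs are affinely independent. If call $i$ were not new, (4.1) would hold for some $l$, and by independence it would be a formal identity. So all calls are new.

The convex combinations in Lemma 4.1(2) must then be those of the scheme. Since every answer is linked to the output, $I$ contains every call. ∎

For example, the Douglas–Rachford step has output $z+y_2-y_1$, so it has no stable sequential extension. The same holds for the over-relaxed and the inertial PPA. The remaining results allow adaptive coefficients.

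**Theorem 4.3.** *Let $m=k=1$, $N\ge1$ and $R,r>0$. Let $\Phi$ be stable and sequential with $N$ calls, all with $r_i\le r$. Then*

$$\sup\big(f(\Phi_f(z))-f(x^*)\big)\ge\frac{R^2}{4Nr},$$

*where the supremum is over regular instances on $\mathbb R^{N+1}$ whose minimizer $x^*$ satisfies $|z-x^*|\le R$. Conversely, in every Hadamard space, $N$ steps of the PPA with parameter $r$ have error at most $R^2/(4Nr)$ whenever the starting point is within distance $R$ of a minimizer.*

*Proof.* Let $0<R'<R$, $b=R'/(2Nr)$ and $\delta>0$. Apply Lemma 4.1 to $f(t)=b\sqrt{t^2+\delta^2}$ on $\mathbb R$, with $z=R'$. The first partial derivative of $\tilde f$ is at most $b+\varepsilon$. So the first coordinate of $y_i$ is at least that of $p_i$ minus $r(b+\varepsilon)$. By Lemma 4.1(2), the first coordinate of the output $x$ is at least $R'-Nr(b+\varepsilon)$. Therefore

$$\tilde f(x)-\min\tilde f\ge b\big(R'-Nr(b+\varepsilon)\big)-b\delta-2\varepsilon .$$

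The minimizer of $\tilde f$ tends to $0$ as $\varepsilon\to0$. Letting $\varepsilon\to0$, then $\delta\to0$, then $R'\to R$ proves the lower bound.

For the PPA iterates $x_n$, put $e_n=f(x_n)-f(x^*)$, $D_n=d(x_n,x^*)$ and $\delta_n=d(x_n,x_{n-1})$. By Lemma 2.3(1), $\delta_n$ is nonincreasing. Lemma 2.3(2), with $p=x^*$ and with $p=x_{n-1}$, gives

$$2re_n\le D_{n-1}^2-D_n^2-\delta_n^2,\qquad e_{n-1}\ge e_n+\delta_n^2/r .$$

The first inequality and $D_{N-1}\le D_N+\delta_N$ give $re_N\le\delta_ND_N$. The second gives $e_n\ge e_N+(N-n)\delta_N^2/r$. Summing the first inequality over $n$, we obtain

$$R^2\ge D_N^2+N^2\delta_N^2+2Nre_N\ge2N\delta_ND_N+2Nre_N\ge4Nre_N. \qquad∎$$

In Hilbert spaces this upper bound is due to Taylor, Hendrickx and Glineur [25], and Güler's accelerated method [10] has error $O(R^2/(N^2r))$. By Theorem 4.3, a stable algorithm cannot retain that improvement even on flat problems.

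**Theorem 4.4.** *Let $m=2$ and $r>0$. There are constants $0<\mu<\mu'$, depending only on $r$, with the following property. For every $N$ and every stable sequential algorithm with $N$ calls, all with $r_i\ge r$, there is an instance on $\mathbb R^{N+2}$ such that:*

1. *both Hessians lie between $\mu I$ and $\mu'I$, and all inputs are $0$;*
2. *the minimizer $x^*$ of $f_1+f_2$ satisfies $|x^*|\le1$;*
3. *the output is at distance at least $1/5$ from $x^*$.*

*Proof.* On $\mathbb R^2$ put $b=(1,0)$, $\Lambda=9/r$, $H_\pm=\begin{pmatrix}2&\pm1\\ \pm1&2\end{pmatrix}$ and

$$f_1(p)=\tfrac\Lambda2\langle H_+(p-b),p-b\rangle,\qquad f_2(p)=\tfrac\Lambda2\langle H_-(p+b),p+b\rangle .$$

The minimizer of $f_1+f_2$ is $(0,1/2)$. Apply Lemma 4.1 with all inputs $0$ and a small $\varepsilon\le1/(4r)$. Then (1) and (2) hold, and $x^*$ is within $1/20$ of $(0,1/2,0,\dots,0)$.

Let a bar denote the first two coordinates, and let $K$ be the closed $1/4$-neighborhood of the segment $[-b,b]$. The eigenvalues of $H_\pm$ are $1$ and $3$. If $\bar p_i\in K$, the resolvent equation therefore gives, with the sign determined by $a_i$,

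$$|\bar y_i\mp b|\le\frac{|\bar p_i\mp b|+r_i\varepsilon}{1+r_i\Lambda}\le\frac{9/4+r_i\varepsilon}{1+r_i\Lambda}\le\frac14 .$$

So $\bar y_i\in K$. Since $K$ is convex and contains $0$, Lemma 4.1(2) and induction show that $\bar x\in K$ for the output $x$. Its second coordinate is thus at most $1/4$, which proves (3). ∎

On the class of instances in Theorem 4.4, Euclidean Douglas–Rachford splitting with parameter $r$ converges linearly, at a rate independent of the dimension [7].

Finally we return to the midpoint rule from which (1.1) arose. The following bound applies to all stable intrinsic algorithms, including fully implicit ones.

**Theorem 4.5.** *Let $m=k=1$ and $N\ge1$. For each $h>0$, let $\Phi^h$ be a stable intrinsic algorithm with at most $N$ evaluation points. For $\mu>1$, let $f(\alpha,\beta)=\frac12(\alpha^2+\mu\beta^2)$ and $z=(1,\mu^{-3/2})$. Let $x(t)$ be the gradient flow of $f$ starting at $z$. Then*

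$$\liminf_{h\to0}\frac{|\Phi^h_f(z)-x(h)|}{h^2|\ddot x(0)|}\ge\frac{\mu-1}{\mu+1}\cdot\frac1{2N}.$$

*In particular, the method does not have order two.*

*Proof.* Write $\beta_0=\mu^{-3/2}$. By Theorem 3.1, the output lies in a polygon $Q$ spanned by $z$ and at most $N$ stages, and at each stage $\nabla f$ points into $Q$. Inspecting the extreme values of the two coordinates shows that $Q\subset[0,1]\times[0,\beta_0]$ and that $z$ is its unique rightmost point.

The lower boundary of $Q$ is the graph of a convex piecewise affine function $\psi$. It has at most $N$ edges, and $\psi(1)=\beta_0$. At the left endpoint of an edge of slope $\sigma$, the vector $(\alpha,\mu\psi(\alpha))$ points into $Q$, so

$$\sigma\alpha\le\mu\psi(\alpha).$$

This inequality persists along the edge. It is trivial if $\sigma<0$, and otherwise $\mu\psi(\alpha)-\sigma\alpha$ is nondecreasing. Hence $\psi((1+t)\alpha)\le(1+\mu t)\psi(\alpha)$ for $t\ge0$ whenever both arguments belong to the same edge.

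Let the output be $(\alpha,\beta)$ with $\alpha=(1+t)^{-N}$, $t\ge0$. Passing along the edges from $\alpha$ to $1$ gives numbers $t_1,\dots,t_N\ge0$ with

$$\prod_i(1+t_i)=(1+t)^N,\qquad \beta_0\le\beta\prod_i(1+\mu t_i).$$

The function $s\mapsto\log(1+\mu(e^s-1))$ is concave on $[0,\infty)$, so

$$\beta\ge\beta_0(1+\mu t)^{-N}.\tag{4.2}$$

It suffices to consider a sequence $h\to0$ along which the error is $O(h^2)$. Since $x(h)=(e^{-h},\beta_0e^{-\mu h})$, we then have $\alpha>0$ and $t=h/N+O(h^2)$. The function $G(\alpha,\beta)=\beta-\beta_0\alpha^\mu$ vanishes along the flow. By (4.2), its value at the output is at least

$$\beta_0\big((1+\mu t)^{-N}-(1+t)^{-\mu N}\big)=\frac{\beta_0\mu(\mu-1)}{2N}h^2+O(h^3).$$

The result follows from $|\nabla G(z)|=\sqrt{1+1/\mu}$ and $|\ddot x(0)|=\sqrt{1+\mu}$. ∎

Taking $N$ proximal steps of size $h/N$ gives the local error $h^2|\ddot x(0)|/(2N)+O(h^3)$. Since $\mu$ is arbitrary, the PPA has the smallest worst-case error constant among stable intrinsic methods with $N$ evaluations. Inequality (4.2) is a counterpart of the theorem of Aldous and Shepp [26] that the Erlang law is the least variable phase-type distribution. Theorem 4.5 also shows that the geodesic implicit midpoint rule of [12] is not B-stable on the class $\mathcal H_\kappa$ for any $\kappa>0$.
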